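# REVERSED PRODUCTS OF FORWARD-BACKWARD OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a solvable inclusion $0\in(A+B)p$ in a real Hilbert space, with $A$ $\alpha$-inverse strongly monotone and $B$ maximal monotone, we study the products $T_{r_1}T_{r_2}\cdots T_{r_k}x$ of forward-backward operators with parameters $r_k\in(0,\alpha)$. In these products the newest factor acts first. In every dimension greater than one, we find all parameter sequences for which they converge for every problem and every $x$. In finite dimensions, parameters with $r_k\to0$ and $\sum r_k^2=\infty$ always lead to the ergodic limit of the continuous flow. In infinite dimensions, each such sequence admits an operator for which even weak convergence fails. The same construction shows that the limit of the proximal point algorithm may oscillate as its constant parameter tends to zero, although the flow converges weakly.

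**Key words:** Maximal monotone operator · forward-backward splitting · infinite product · nonexpansive semigroup.
**2020 AMS Mathematics Classification:** 47H05, 47H09, 47H20, 47J25.

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the inclusion

$$0\in Mp,\qquad M=A+B,\tag{1.1}$$

where $B$ is maximal monotone and $A:H\to H$ is $\alpha$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with a fixed $\alpha>0$. The set $\Gamma=M^{-1}0$ is always supposed nonempty. With $J_r^B=(I+rB)^{-1}$ and $T_r=J_r^B(I-rA)$, the forward-backward method (see Passty [15]) generates the points

$$T_{r_k}\cdots T_{r_2}T_{r_1}x.\tag{1.2}$$

For $A=0$ this is the proximal point algorithm. Its weak convergence to a zero was proved by Rockafellar [16] when $\inf r_k>0$, and by Brézis and Lions [6] when $\sum r_k^2=\infty$. Güler [13] showed that the convergence need not be strong.

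To obtain strong convergence with small parameters, Buong and Hoai [7] took the factors in the opposite order,

$$T^k=T_{r_1}T_{r_2}\cdots T_{r_k},\qquad r_k\in(0,\alpha),\tag{1.3}$$

and used this operator in the Halpern-type method

$$z^{k+1}=t_ku+(1-t_k)T^kz^k+e^k.\tag{1.4}$$

They required $\sum r_k<\infty$ and a boundedness condition on $A$ and $B$. Anh and Hoai [2] avoided both requirements by replacing $T^k$ with a product of two factors, but (1.4) remained the most accurate method in their experiments. This leads us to ask what the operator $T^k$ does by itself. *For which parameters does $T^kx$ converge, and which point does it select?*

The usual Fejér argument does not apply, since $T^{k+1}x$ is not obtained by making a step from $T^kx$. Reversed products are familiar for maps that are strict contractions, uniformly or on average; see Diaconis and Freedman [11] and, for gradient steps, Dherin et al. [10]. Our maps are only nonexpansive, and $\Gamma$ may contain many points. Contreras and Peypouquet [8] proved that (1.2) is asymptotically equivalent to the flow of $-y'\in My$, but for the usual order and for $\{r_k\}\in\ell^2\setminus\ell^1$. We know of no earlier study of the convergence of (1.3) with nonsummable parameters.

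A convergent sequence in $(0,\alpha)$ satisfies exactly one of the following conditions:

- (r1) $\sum r_k<\infty$;
- (r2) $r_k\to r>0$;
- (r3) $r_k\to0$ and $\sum r_k^2=\infty$;
- (r4) $\sum r_k=\infty$ and $\sum r_k^2<\infty$.

We prove that, if $\dim H\ge2$, then $T^kx$ converges for all $x$ and all problems of a given class exactly in the following cases.

| Class of problems | Convergence | Necessary and sufficient condition |
|---|---|---|
| $B$ is a subdifferential | weak | (r1), (r2), (r3) or (r4) |
| all, $\dim H<\infty$ | strong | (r1), (r2) or (r3) |
| all, $\dim H=\infty$ | weak | (r1) or (r2) |
| all, $\dim H=\infty$ | strong | (r1) |

Wherever (r3) or (r4) appears in this table, the limit is the ergodic limit of the flow. It therefore depends neither on the parameters nor on the splitting of $M$.

The main difficulty is to exclude (r3) from the third row. For each sequence satisfying (r3), we construct a problem with $A=0$ in which both (1.2) and the flow from $x$ converge weakly, while $T^kx$ does not. A variant gives an operator for which the limit of the proximal point algorithm with constant parameter $h$ has no limit as $h\to0$.

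Section 2 contains known facts and a comparison estimate. The theorems are proved in Section 3, and Section 4 compares the two orders on an explicit example.

## 2. Preliminaries

The operator $M$ is maximal monotone and $\mathcal D(M)=\mathcal D(B)$. Let $C$ be the closure of this domain, which is convex, and let $P_C$ be the projection onto $C$. We write $|Mx|=\min\{\|v\|:v\in Mx\}$, $R_k=r_1+\dots+r_k$ and $T^0=I$.

**Lemma 2.1** (see [4, 5]) *For $r\in(0,\alpha]$, the operator $T_r$ is nonexpansive with fixed point set $\Gamma$. The iterates $(T_r)^nx$ converge weakly to a point $Q_rx\in\Gamma$, and $\sum_n\|(T_r)^{n+1}x-(T_r)^nx\|^2<\infty$. The map $r\mapsto T_rx$ is continuous, and $T_rx\to P_Cx$ as $r\to0$.*

**Lemma 2.2** (see [3, 5]) *For $x\in\mathcal D(B)$ there is a unique Lipschitz curve $y(t)=S(t)x\in\mathcal D(B)$, $t\ge0$, with $y(0)=x$ and $-y'\in My$ a.e. The function $|My(t)|$ is nonincreasing and equals $\|y'(t)\|$ a.e. The maps $S(t)$ extend to a nonexpansive semigroup on $C$. For $x\in C$, the means $t^{-1}\int_0^tS(s)x\,ds$ converge weakly to a point $Qx\in\Gamma$.*

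For $x\notin C$ we put $S(t)x=S(t)P_Cx$ and $Qx=QP_Cx$. The maps $Q$ and $Q_r$ are nonexpansive, and $QS(t)=Q$. For the curve $y$ above and $p\in\Gamma$, the assumptions on $A$ and $B$ give

$$\frac12\frac d{dt}\|y-p\|^2\le-\alpha\|Ay-Ap\|^2\quad\text{a.e.}\tag{2.1}$$

**Lemma 2.3** (i) (see [6]) *If $\sum r_k^2=\infty$, then $J^M_{r_k}\cdots J^M_{r_1}x$ converges weakly to a point of $\Gamma$.*

(ii) (see [13]) *For every $r>0$ there are a proper lower semicontinuous convex function $\varphi$ on $\ell^2$, attaining its minimum, and a point $x$ such that $(J_r^{\partial\varphi})^nx$ does not converge strongly.*

For numbers $\rho_1,\rho_2,\ldots\in(0,\alpha]$, put $s_0=0$, $s_n=\rho_1+\dots+\rho_n$, and $\rho(t)=\rho_n$ on $(s_{n-1},s_n]$. The next lemma is an energy estimate of the kind used for the implicit Euler scheme in [14].

**Lemma 2.4** *Let $x_n=T_{\rho_n}x_{n-1}$ and $r\in[0,\alpha]$. If $r>0$, let $Y$ be the piecewise affine curve with nodes $Y(ir)=(T_r)^ix_0$. If $r=0$, let $x_0\in\mathcal D(B)$ and $Y(t)=S(t)x_0$. Then*

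$$\|x_n-Y(s_n)\|^2\le2\int_0^{s_n}\Big(\frac r4+\frac{(\rho(t)+r)^2}{\rho(t)}\Big)\|Y'(t)\|^2dt.\tag{2.2}$$

*Proof.* Let $X$ be the piecewise affine curve with $X(s_n)=x_n$. For $t\in(s_{n-1},s_n)$, put $\rho=\rho_n$, $\theta=s_n-t$ and $v=-X'(t)$. Then

$$X(t)=x_n+\theta v,\qquad x_{n-1}=x_n+\rho v,\qquad v\in Ax_{n-1}+Bx_n.$$

Likewise, for almost every $t$ and $u=-Y'(t)$, there are points $y,\bar y$ and a number $\theta'\in[0,r]$ with

$$Y(t)=y+\theta'u,\qquad \bar y=y+ru,\qquad u\in A\bar y+By.$$

Put $a=Ax_{n-1}-A\bar y$. By monotonicity of $B$,

$$\langle v-u,x_n-y\rangle\ge\langle a,x_n-y\rangle\ge\alpha\|a\|^2-\langle a,\rho v-ru\rangle\ge-\frac{\|\rho v-ru\|^2}{4\alpha}.$$

Since $\rho,r\le\alpha$ and $|\theta+\theta'-\rho r/(2\alpha)|\le\rho+r$, we obtain

$$\begin{aligned}
\frac12\frac d{dt}\|X-Y\|^2&\le\frac{\|\rho v-ru\|^2}{4\alpha}-\langle v-u,\theta v-\theta'u\rangle\\
&\le\Big(\frac\rho4-\theta\Big)\|v\|^2+\frac r4\|u\|^2+(\rho+r)\|u\|\|v\|\\
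&\le\Big(\frac\rho2-\theta\Big)\|v\|^2+\Big(\frac r4+\frac{(\rho+r)^2}\rho\Big)\|u\|^2.
\end{aligned}$$

The first term of the last line has integral zero over each interval $(s_{n-1},s_n)$. Integration gives (2.2). □

Let $x_0\in C$, $\tilde x\in\mathcal D(B)$ and $\tau>0$. If $\rho_1,\dots,\rho_n\le\delta$ and $\tau\le s_n\le\tau+\delta$, then (2.2) with $r=0$, applied at $\tilde x$, and nonexpansivity yield

$$\|x_n-S(\tau)x_0\|\le2\|x_0-\tilde x\|+|M\tilde x|\big(\sqrt{2\delta(\tau+\delta)}+\delta\big).\tag{2.3}$$

Finite-time bounds of this form are known; see [8].

**Lemma 2.5** *Let $r_k\to0$, $\sum r_k=\infty$ and $\tau>0$. For large $k$, let $m=m(k)$ be the largest integer with $r_{m+1}+\dots+r_k\ge\tau$, and put $\delta_k=\sup_{i>m}r_i$. Then $m(k)\to\infty$ and $\delta_k\to0$. For $x\in C$ and $\tilde x\in\mathcal D(B)$,*

$$\|T^kx-T^{m(k)}S(\tau)x\|\le2\|x-\tilde x\|+|M\tilde x|\big(\sqrt{2\delta_k(\tau+\delta_k)}+\delta_k\big).\tag{2.4}$$

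*Proof.* Every tail of $\sum r_k$ diverges, so $m(k)\to\infty$ and $\delta_k\to0$. Apply (2.3) to the parameters $r_k,r_{k-1},\dots,r_{m+1}$, and then use the nonexpansivity of $T^m$. □

## 3. Main Results

We begin with the cases of convergence.

**Theorem 3.1** *Let $A$, $B$ and $\Gamma$ be as in (1.1), let $r_k\in(0,\alpha)$ and let $x\in H$.*

(i) *Under* (r1), *$T^kx$ converges strongly.*

(ii) *Under* (r2), *$T^kx$ converges weakly to $Q_rx$. The convergence is strong if and only if $(T_r)^nx$ converges strongly.*

(iii) *Under* (r3) *or* (r4), *if $B=\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$, then $\|T^kx-S(R_k)x\|\to0$ and $T^kx$ converges weakly to $Qx$.*

(iv) *Under* (r3), *if every orbit of $S$ is relatively compact, then $T^kx$ converges strongly to $Qx$. This applies whenever $\dim H<\infty$.*

*Proof.* In (i), (iii) and (iv) we have $r_k\to0$. Hence, by Lemma 2.1,

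$$\|T^kx-T^kP_Cx\|\le\|T_{r_k}x-T_{r_k}P_Cx\|\to0.$$

All maps involved are nonexpansive, so by density it suffices to prove these three assertions for $x\in\mathcal D(B)$. In that case we write $y(t)=S(t)x$. Fix $p\in\Gamma$.

(i) For $b\in Bx$ we have $x=J_{r_k}^B(x+r_kb)$. Therefore

$$\|T^kx-T^{k-1}x\|\le\|T_{r_k}x-x\|\le r_k\|Ax+b\|,$$

and $\{T^kx\}$ is a Cauchy sequence.

(ii) Let $Y$ be the piecewise affine curve with $Y(nr)=(T_r)^nx$. By Lemma 2.1, $Y(t)\rightharpoonup Q_rx$ and $\int_0^\infty\|Y'\|^2<\infty$. For fixed $N$, continuity gives $T_{r_{k-N+1}}\cdots T_{r_k}x\to Y(Nr)$. Apply Lemma 2.4 at the point $Y(Nr)$ to the remaining $k-N$ factors. With $c=\alpha/2+8\alpha^2/\inf_i r_i$, we get

$$\limsup_{k\to\infty}\|T^kx-Y(Nr+R_{k-N})\|^2\le c\int_{Nr}^\infty\|Y'\|^2dt.\tag{3.1}$$

The right side tends to zero as $N\to\infty$. Thus $T^kx\rightharpoonup Q_rx$, and the convergence is strong if that of $Y(t)$ is. Conversely, if $T^kx\to Q_rx$, then (3.1) gives $\liminf_{t\to\infty}\|Y(t)-Q_rx\|=0$. The distances between successive nodes of $Y$ tend to zero, and $\|(T_r)^nx-Q_rx\|$ is nonincreasing. Hence $(T_r)^nx\to Q_rx$.

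(iii) The weak convergence of this flow is known (see [1]). We include the argument because we need the energy bound. The function $G=\varphi+\langle Ap,\cdot\rangle$ has its minimum at $p$, and $-y'-(Ay-Ap)\in\partial G(y)$. By the chain rule [5, Lemme 3.3],

$$\frac d{dt}G(y)=-\|y'\|^2-\langle Ay-Ap,y'\rangle\le-\frac12\|y'\|^2+\frac12\|Ay-Ap\|^2.$$

Together with (2.1), this gives

$$\int_0^\infty\|y'\|^2dt\le2\big(G(x)-G(p)\big)+\frac{\|x-p\|^2}{2\alpha}<\infty.$$

So $|My(t)|\to0$, and all weak cluster points of $y$ belong to $\Gamma$. By (2.1) and Opial's lemma, $y(t)$ converges weakly, necessarily to $Qx$.

Now use (2.2) with $r=0$ and $\rho_n=r_{k+1-n}$. For $\tau>0$ and $\delta_k$ as in Lemma 2.5,

$$\|T^kx-y(R_k)\|^2\le2\delta_k\int_0^\tau\|y'\|^2dt+2\alpha\int_\tau^\infty\|y'\|^2dt.$$

Letting $k\to\infty$ and then $\tau\to\infty$ proves (iii).

(iv) We use the idea of Dafermos and Slemrod [9] that the flow is affine on the convex hull of a limit set. Choose $\tau_i\to\infty$ such that $y(\tau_i)$ converges to a point $z_0$. Since $|My(\tau_i)|$ is bounded, $z_0\in\mathcal D(B)$. Also $Qz_0=Qx$. Put $z(t)=S(t)z_0=\lim_iy(\tau_i+t)$, and let $K$ be the closed convex hull of this orbit. The set $K$ is compact.

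For $h>0$ and $q\in\Gamma$, the functions $\|y(t+h)-y(t)\|$ and $\|y(t)-q\|$ are nonincreasing in $t$. Consequently,

$$\|z(t+h)-z(t)\|\ \text{ and }\ \|z(t)-q\|\ \text{ do not depend on }t.\tag{3.2}$$

By (2.1), $Az(t)=Ap$ for all $t$. The set $A^{-1}(Ap)$ is closed and convex, so $A$ is constant on $K$.

Next, $Qx=Qz_0\in K\cap\Gamma$. For any $q\in K\cap\Gamma$, (3.2) shows that the functional $\langle\cdot,q-Qx\rangle$ is constant on the orbit, and hence on $K$. Its values at $q$ and $Qx$ therefore agree, which means that $q=Qx$. Thus

$$K\cap\Gamma=\{Qx\}.\tag{3.3}$$

For a probability measure $\mu$ on $[0,\infty)$, put $z_\mu=\int z\,d\mu\in K$. Let $\varepsilon_r$ be the exponential distribution with mean $r$. We claim that

$$T_rz_\mu=J_r^Mz_\mu=z_{\mu*\varepsilon_r}.\tag{3.4}$$

Put $\nu=\mu*\varepsilon_r$, which is absolutely continuous, and $v=-\int z'\,d\nu$. Integration by parts gives $z_\nu+rv=z_\mu$. Differentiating (3.2), we find that $\langle z'(s)-z'(t),z(s)-z(t)\rangle=0$ for almost all $(s,t)$. Integration with respect to $\nu\otimes\nu$ gives $\int\langle-z',z\rangle d\nu=\langle v,z_\nu\rangle$. Hence, whenever $b\in Ma$,

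$$\langle v-b,z_\nu-a\rangle=\int\langle-z'-b,z-a\rangle\,d\nu\ge0.$$

By maximality $v\in Mz_\nu$, that is, $z_\nu=J_r^Mz_\mu$. Since $Az_\nu=Az_\mu$, we also have $z_\nu=T_rz_\mu$. This proves (3.4).

Convolution is commutative, so (3.4) implies $T^mz_0=J^M_{r_m}\cdots J^M_{r_1}z_0\in K$. By Lemma 2.3(i), compactness and (3.3), $T^mz_0\to Qx$. Finally, (2.4) with $\tau=\tau_i$ and $\tilde x=x$ gives

$$\limsup_{k\to\infty}\|T^kx-Qx\|\le\|y(\tau_i)-z_0\|.$$

It remains to let $i\to\infty$. □

**Remarks 1**

1.1. Part (i) is elementary and needs no boundedness assumption on $A$ or $B$. Its limit need not belong to $\Gamma$, as $A=0$, $B=I$ shows.

1.2. In (iii) and (iv), the limit is determined by $M$ and $x$. The limit of (1.2) does not have this property; see Section 4.

We now construct the operator showing that compactness cannot be omitted in (iv), even for weak convergence. A pulse travels through a chain of stages. In each stage it is split between two channels, one of which delays it by exactly its own width. At the exit, the larger of the two signals passes to the next stage, and the smaller one feeds a scalar coordinate $w$. Under the flow the two signals never overlap, so $w$ remains zero. Resolvent steps spread the pulse and create an overlap. Transport operators with nonexpansive boundary couplings are a standard source of maximal monotone operators (see [17]); we verify the required properties directly.

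Let $d_j=2^{j-1}$ and let $L_j\ge d_j$, $j\ge1$, be lengths to be chosen later. Put

$$H=\mathbb R\oplus\bigoplus_{j\ge1}\big[L^2(0,L_j)\oplus L^2(0,L_j+d_j)\big].$$

This space is isometric to $\ell^2$. We write its elements as $x=(w,(f_j,g_j)_j)$, and $e=(1,0)$ denotes the unit vector of the first summand. When all $f_j,g_j$ belong to the Sobolev space $H^1$, define $a_1=0$ and

$$b_j=f_j(L_j),\quad c_j=g_j(L_j+d_j),\quad a_{j+1}=\max\{b_j,c_j\},\quad\lambda_j=\min\{b_j,c_j\}.$$

By definition, $Bx$ consists of the vectors $(-\omega,(f_j',g_j')_j)$ that belong to $H$ and satisfy

$$f_j(0)=g_j(0)=\frac{a_j}{\sqrt2}\ \ (j\ge1),\qquad w\ge0,\quad\omega\ge0,\quad2w\omega=\sum_j\lambda_j^2.\tag{3.5}$$

For all other $x$, the set $Bx$ is empty. We take $A=0$, so that $T_r=J_r^B$.

**Lemma 3.1** *The operator $B$ is maximal monotone, and $\Gamma=\{we:w\ge0\}$.*

*Proof.* Take $x^*\in Bx$ and $\tilde x^*\in B\tilde x$, and let $\Delta$ denote the difference of corresponding quantities. Sorting two real numbers is a nonexpansive map of $\mathbb R^2$. Hence

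$$\begin{aligned}2\langle\Delta f_j',\Delta f_j\rangle+2\langle\Delta g_j',\Delta g_j\rangle&=(\Delta b_j)^2+(\Delta c_j)^2-(\Delta a_j)^2\\&\ge(\Delta a_{j+1})^2+(\Delta\lambda_j)^2-(\Delta a_j)^2.\end{aligned}$$

Since $\Delta a_1=0$, the sum of the left sides over $j$ is at least $\|\Delta\lambda\|^2$, the norm being that of $\ell^2$. Further, $\omega\tilde w+\tilde\omega w\ge2\sqrt{w\omega\tilde w\tilde\omega}$, and so

$$2\,\Delta\omega\,\Delta w\le(\|\lambda\|-\|\tilde\lambda\|)^2\le\|\Delta\lambda\|^2.$$

Thus $\langle\Delta x^*,\Delta x\rangle\ge0$.

Given $\bar x\in H$ and $r>0$, solve $f_j+rf_j'=\bar f_j$ and $g_j+rg_j'=\bar g_j$ successively for $j=1,2,\dots$, with the initial values in (3.5). Put $E_j=\|f_j\|^2+\|g_j\|^2$, and define $\bar E_j$ similarly. Multiplying the equations by $f_j$ and $g_j$ and integrating, we get

$$E_j+r\big(a_{j+1}^2+\lambda_j^2-a_j^2\big)\le\bar E_j.\tag{3.6}$$

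Therefore $\sum E_j<\infty$ and $\lambda\in\ell^2$. By the equations, the derivatives are square summable too. The numbers

$$w=\tfrac12\Big(\bar w+\sqrt{\bar w^2+2r\|\lambda\|^2}\Big),\qquad\omega=(w-\bar w)/r$$

satisfy (3.5). So $I+rB$ is surjective, and $B$ is maximal by Minty's theorem.

If $0\in Bx$, all $f_j,g_j$ are constant, and they vanish by induction on $j$. Conversely, $0\in B(we)$ for every $w\ge0$. □

Let $y_j$ be the unit vector with $f_j=g_j=(2d_j)^{-1/2}\mathbf 1_{(0,d_j)}$ and all other components zero. Put $\tau_j=\sum_{i<j}(L_i+d_i)$.

**Lemma 3.2** *We have $S(\tau_j)y_1=y_j$ for all $j$, and $S(t)y_1\rightharpoonup0$ as $t\to\infty$.*

*Proof.* Write $d=d_j$ and $L=L_j$. Let $\psi\ge0$ be smooth with compact support in $(0,d)$. For $0\le t\le L+d$, put

$$f_j(s)=g_j(s)=\psi(s-t),\qquad f_{j+1}(s)=g_{j+1}(s)=\frac{\psi(L-t+s)+\psi(L+d-t+s)}{\sqrt2},$$

each on its own interval, and let all other components vanish.

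The numbers $b_j=\psi(L-t)$ and $c_j=\psi(L+d-t)$ are nonnegative and never both positive. So $\lambda_j=0$ and $a_{j+1}=b_j+c_j$. Also $b_{j+1}=c_{j+1}=0$, because $L_{j+1}\ge2d$. Hence this curve solves $-y'\in By$ with $w=\omega=0$.

At $t=0$ only stage $j$ is occupied. At $t=L+d$ only stage $j+1$ is occupied, with profile $(\psi(s)+\psi(s-d))/\sqrt2$. Letting $\psi\to(2d)^{-1/2}\mathbf 1_{(0,d)}$ in $L^2$, we obtain $S(L+d)y_j=y_{j+1}$. Moreover, for $\tau_j\le t\le\tau_{j+1}$, the vector $S(t)y_1$ has norm at most one and occupies only stages $j$ and $j+1$. This gives the weak convergence. □

**Lemma 3.3** *Let $d=d_j$, $L=L_j$, $\rho_1,\dots,\rho_N\in(0,1]$ and $W=\langle J^B_{\rho_N}\cdots J^B_{\rho_1}y_j,e\rangle$. Let $Z_n=\sum_{i\le n}\rho_i\zeta_i$, where the $\zeta_i$ are independent exponential random variables with mean one. Put*

$$\beta_n=\mathbb P(L-d<Z_n<L),\qquad\gamma_n=\mathbb P(L<Z_n<L+d),\qquad\sigma_n^2=\sum_{i\le n}\rho_i^2.$$

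(i) *We have*

$$\frac1{4d}\sum_{n=1}^N\rho_n\min\{\beta_n,\gamma_n\}^2\le W^2\le\frac1{2d}\sum_{n=1}^N\rho_n(\beta_n^2+\gamma_n^2).\tag{3.7}$$

(ii) *There is an absolute constant $j_0\ge2$ with the following property. If $j\ge j_0$ and some $l\le N$ satisfies $s_l=L$ and $d^2\le\sigma_l^2\le d^2+1$, then $W\ge1/16$.*

*Proof.* (i) A superscript $n$ denotes the state after $n$ steps. The stages before $j$ remain zero, so $a_j^n=0$. The solution of $f+\rho f'=\bar f$, $f(0)=0$, is the convolution of $\bar f$ with the exponential density of mean $\rho$. Hence, on their respective intervals, both $f_j^n(s)$ and $g_j^n(s)$ equal $(2d)^{-1/2}\,\mathbb P(s-d<Z_n<s)$. In particular,

$$b_j^n=\beta_n/\sqrt{2d},\qquad c_j^n=\gamma_n/\sqrt{2d}.$$

By (3.5), $0\le w^{n-1}\le w^n$ and $2w^n(w^n-w^{n-1})=\rho_n\|\lambda^n\|^2$. Therefore

$$\tfrac12\rho_n\|\lambda^n\|^2\le(w^n)^2-(w^{n-1})^2\le\rho_n\|\lambda^n\|^2.$$

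Summing and using $\|\lambda^n\|^2\ge(\lambda_j^n)^2$ gives the lower bound.

For the upper bound, sum (3.6) over the stages $i>j$, which are initially zero, and then over $n$. This yields

$$\sum_n\rho_n\sum_{i>j}(\lambda_i^n)^2\le\sum_n\rho_n(a_{j+1}^n)^2.$$

Since $(\lambda_j^n)^2+(a_{j+1}^n)^2=(b_j^n)^2+(c_j^n)^2$, (3.7) follows.

(ii) Consider the indices $n\le l$ with $s_n>L-d$. Their parameters $\rho_n$ have sum at least $d$. For each of them, $L-s_n=\theta_nd$ with $\theta_n\in[0,1)$, and

$$d^2-d\le\sigma_n^2\le d^2+1,$$

because $\sigma_l^2-\sigma_n^2\le s_l-s_n<d$.

The variable $Z_n$ has mean $s_n$ and variance $\sigma_n^2$. Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem [12, Section XVI.5], with an absolute constant $c_0$,

$$\sup_t\big|\mathbb P(Z_n\le s_n+t\sigma_n)-\Phi(t)\big|\le c_0\sigma_n^{-3}\sum_{i\le n}\rho_i^3\le c_0/\sigma_n.$$

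Hence, as $j\to\infty$, uniformly in the parameters and in these indices,

$$\beta_n=\Phi(\theta_n)-\Phi(\theta_n-1)+o(1),\qquad\gamma_n=\Phi(\theta_n+1)-\Phi(\theta_n)+o(1).$$

Both differences are at least $\Phi(2)-\Phi(1)>0.135$. Thus $\beta_n,\gamma_n\ge1/8$ for all sufficiently large $j$, and (3.7) gives $W^2\ge1/256$. □

**Theorem 3.2** *Let $r_k\in(0,\alpha)$ satisfy* (r3). *There are a maximal monotone operator $B$ in $\ell^2$ and unit vectors $x,e$ such that, for $A=0$, we have $\Gamma=\{we:w\ge0\}$, $S(t)x\rightharpoonup0$ and*

$$\liminf_{k\to\infty}\langle T^kx,e\rangle=0,\qquad\limsup_{k\to\infty}\langle T^kx,e\rangle\ge\frac1{16}.$$

*In particular, $T^kx$ does not converge weakly.*

*Proof.* If $B$ has these properties for the parameters $r_k/\alpha$, then $B/\alpha$ has them for $r_k$. So we may take $\alpha=1$. We use the operator (3.5) and $x=y_1$, and choose the lengths by induction.

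Put $L_j=d_j$ for $j<j_0$. Let $j\ge j_0$ and suppose that $L_1,\dots,L_{j-1}$ are fixed. They determine $\tau_j$, and hence the integers $m(k)$ of Lemma 2.5 for $\tau=\tau_j$. Write $d=d_j$.

Choose $\tilde x$ with $\|x-\tilde x\|\le1/(4j)$ whose only nonzero components are $f_1=g_1=\psi\in C_c^\infty(0,1)$. For every choice of the lengths, $\tilde x\in\mathcal D(B)$ and $|B\tilde x|\le\sqrt2\|\psi'\|$. By (2.4) and Lemma 3.2, there is an integer $k_j'\ge j$, *independent of $L_j,L_{j+1},\dots$*, such that

$$\|T^kx-T^{m(k)}y_j\|\le1/j\qquad\text{for all }k\ge k_j'.\tag{3.8}$$

We apply Lemma 3.3 to $T^{m(k)}y_j$, with $N=m(k)$ and $\rho_n=r_{N+1-n}$, for two values of $k$.

First let $k=k_j'$ and $R=R_{k_j'}$. For $L_j>d$, Markov's inequality gives $\beta_n,\gamma_n\le R/(L_j-d)$. So (3.7) yields $W^2\le R^3/(L_j-d)^2$. By (3.8),

$$0\le\langle T^{k_j'}x,e\rangle\le2/j\qquad\text{provided that}\quad L_j\ge d+jR^{3/2}.\tag{3.9}$$

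Next let $k$ be large, and let $l$ be the least index with $\sigma_l\ge d$. Every tail of $\sum r_i^2$ diverges, so $l$ exists and $N-l\to\infty$ as $k\to\infty$. Consequently,

$$d^2\le\sigma_l^2\le d^2+1,\qquad s_l\ge\frac{d^2}{\max_{n\le l}\rho_n}\to\infty.$$

Fix $k=k_j\ge k_j'$ so large that $s_l\ge d+jR^{3/2}$, and define $L_j=s_l$. Then (3.9) holds. By Lemma 3.3(ii) and (3.8),

$$\langle T^{k_j}x,e\rangle\ge\frac1{16}-\frac1j.\tag{3.10}$$

Neither estimate depends on the later lengths. Thus (3.9) and (3.10) hold for every $j\ge j_0$ for the resulting operator. The remaining assertions follow from Lemmas 3.1 and 3.2. □

We can now answer the question of the introduction. Below, "for all problems" refers to all $A,B$ as in (1.1), with the given $\alpha$, and all $x\in H$.

**Theorem 3.3** *Let $\dim H\ge2$ and $r_k\in(0,\alpha)$.*

(i) *$T^kx$ converges weakly for all problems in which $B$ is the subdifferential of a proper lower semicontinuous convex function if and only if $\{r_k\}$ converges.*

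(ii) *If $\dim H<\infty$, then $T^kx$ converges for all problems if and only if* (r1), (r2) *or* (r3) *holds.*

(iii) *If $\dim H=\infty$, then $T^kx$ converges weakly for all problems if and only if* (r1) *or* (r2) *holds. It converges strongly for all problems if and only if* (r1) *holds.*

*Proof.* Sufficiency follows from Theorem 3.1. For necessity, an example in a closed subspace extends to $H$ by taking the direct sum with zero operators. This preserves all the assumptions, including that of being a subdifferential.

In $\mathbb R^2$, let $B$ be the normal cone of $\mathbb R\times\{0\}$ and let

$$A(\xi,\eta)=\frac{\max\{\xi+\eta,0\}}{2\alpha}\,(1,1).\tag{3.11}$$

Then $A$ is $\alpha$-inverse strongly monotone, and $\Gamma=\{(\xi,0):\xi\le0\}$. For $x=(0,1)$ we have $T_rx=(-r/(2\alpha),0)\in\Gamma$. Hence $T^kx=(-r_k/(2\alpha),0)$, so $\{r_k\}$ must converge in all three assertions. This proves (i).

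Under (r4), take $A=0$ and let $B$ be multiplication by $\mathrm i$ in $\mathbb C=\mathbb R^2$. Then $T^k1=\prod_{n\le k}(1+\mathrm ir_n)^{-1}$. The modulus has a positive limit, while the argument $-\sum_{n\le k}\arctan r_n$ tends to $-\infty$ with increments tending to zero. So $T^k1$ diverges. This proves (ii) and excludes (r4) in (iii).

In infinite dimensions, Theorem 3.2 excludes (r3). Under (r2), strong convergence fails for the example of Lemma 2.3(ii), by Theorem 3.1(ii). □

With other lengths, the construction gives a result on the ordinary proximal point algorithm.

**Theorem 3.4** *There are a maximal monotone operator $B$ in $\ell^2$, with $0\in B0$, and a unit vector $x$ such that $S(t)x\rightharpoonup0$, while the weak limits $Q_hx$ of $(J_h^B)^nx$ satisfy*

$$\liminf_{h\to0}\|Q_hx\|=0,\qquad\limsup_{h\to0}\|Q_hx\|\ge\frac1{16}.$$

*Proof.* Again take $A=0$, $\alpha=1$, $x=y_1$ and $L_j=d_j$ for $j<j_0$. Let $j\ge j_0$, suppose that the earlier lengths are fixed, and write $d=d_j$. By (2.3), with $\tilde x$ as in the proof of Theorem 3.2, there is $h_j'\in(0,1/j)$, independent of the remaining lengths, such that $\|(J_h^B)^{\lceil\tau_j/h\rceil}x-y_j\|\le1/j$ for $h\le h_j'$. Hence

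$$\|Q_hx-Q_hy_j\|\le1/j\qquad(0<h\le h_j').$$

Since $Q_hy_j\in\Gamma$, its norm is the limit, as $N\to\infty$, of the number $W$ in Lemma 3.3 with $\rho_n=h$.

Now $Z_n$ has density $h^{-1}\pi_{n-1}(s/h)$, where $\pi_i(t)=\exp(-t)\,t^i/i!$. Thus $\sum_{n\ge1}h\beta_n=\sum_{n\ge1}h\gamma_n=d$, and (3.7) gives

$$\|Q_hy_j\|^2\le\sup_n\max\{\beta_n,\gamma_n\}\le\frac dh\sup\Big\{\pi_i(t):i\ge0,\ t\ge\frac{L_j-d}h\Big\}.$$

By Stirling's formula, $\max_i\pi_i(t)\to0$ as $t\to\infty$. So there is $L^*\ge d$ such that $L_j\ge L^*$ implies $\|Q_{h_j'}x\|\le2/j$.

Choose an integer $l$ so large that $h_j:=d/\sqrt l\le h_j'$ and $L_j:=d\sqrt l\ge L^*$. For $h=h_j$ we have $s_l=L_j$ and $\sigma_l=d$. Lemma 3.3(ii) gives $\|Q_{h_j}x\|\ge1/16-1/j$. Both bounds are independent of the later lengths, and the theorem follows. □

**Remarks 2**

2.1. For the operator and the parameters of Theorem 3.2, the products (1.2) converge weakly by Lemma 2.3(i). The divergence is therefore caused by the order of the factors.

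2.2. In Theorem 3.2 the operator depends on the given sequence $\{r_k\}$. We do not claim that one operator serves for all sequences satisfying (r3).

2.3. The behaviour in Theorem 3.4 cannot occur for a subdifferential. In that case, (2.2) and the proof of Theorem 3.1(iii) give $\|Q_hx-Qx\|^2\le2h\int_0^\infty\|y'\|^2dt<\infty$ for $x\in\mathcal D(B)$. By density and Lemma 2.1, $Q_hx\to Qx$ for all $x\in H$.

## 4. Numerical example

We compare the two orders on a problem whose iterates have a closed form. Let $H=\mathbb R^2$, let $A$ be given by (3.11) with $\alpha=1$, and let $B=\partial\varphi$ with $\varphi(\xi,\eta)=|\eta|$. Then $\Gamma=\{(\xi,0):\xi\le0\}$. Take $x=(0,1)$ and $r_k=1/(k+1)$, a sequence also used in [2].

Put $u=\xi+\eta$ and $v=\eta-\xi$. As long as $u\ge0$ and $\eta$ stays positive, a step with parameter $r$ multiplies $1+u$ by $1-r$ and decreases $v$ by $r$. Once $u\le0$, the coordinate $\xi$ is fixed and $\eta$ decreases to zero.

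For $k=2m-1$, the steps $r_k,\dots,r_m$ multiply $1+u$ by exactly $1/2$, so they bring $u$ to zero. Hence

$$T^{2m-1}x=\Big(-\frac12\Big(1-\sum_{i=m+1}^{2m}\frac1i\Big),\,0\Big),\qquad m\ge2.$$

The flow reaches $u=0$ at time $\ln2$, so $Qx=(-(1-\ln2)/2,0)\approx(-0.15343,0)$. The usual order reaches the solution $(-1/4,0)$ in two steps and stays there. Table 1 is evaluated from these formulas.

Table 1: First coordinates of the two products.

| $k$ | usual order (1.2) | reversed order (1.3) |
|---|---|---|
| 9 | −0.25000 | −0.17718 |
| 19 | −0.25000 | −0.16561 |
| 99 | −0.25000 | −0.15591 |
| 199 | −0.25000 | −0.15467 |
| 999 | −0.25000 | −0.15368 |

The usual order retains the discretization error of its first step. The reversed order approaches $Qx$, in agreement with Theorem 3.1(iii).

## 5. Conclusion

For $\dim H\ge2$ and parameters in $(0,\alpha)$, we have characterized the sequences for which reversed forward-backward products converge for all solvable problems (1.1). In infinite dimensions, the summability assumed in [7] is exactly what strong convergence of these products requires. For weak convergence, the only further possibility is that the parameters have a positive limit.

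Vanishing nonsummable parameters select the ergodic limit of the flow in two situations: weakly when $B$ is a subdifferential, and strongly when the orbits are relatively compact and $\sum r_k^2=\infty$. For general maximal monotone operators this selection can fail, both for reversed products and for the proximal point algorithm with a constant parameter tending to zero.
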